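# Machine Unlearning of Features at Twice the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A name or an account number that has become a feature of a trained model can be removed by a closed-form update. The noise needed to certify the removal is proportional to the gradient residual of that update. Warnecke et al. bound this residual linearly in the size of the request for a first-order update, and quadratically for a second-order update. In this paper, we double both exponents for the revocation of features, under the same assumptions and with the same stored information. Our bounds also improve theirs when rare features are replaced. The quadratic bound needs no convexity and leads to certified revocation for non-convex models without further training. Finally, for logistic regression with regularization proportional to the sample size, we determine up to a logarithm the smallest residual attainable on small requests with a given memory. This shows that the new exponents are optimal and that no such doubling exists for labels.

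## I. Introduction

Sensitive information often occupies a column of the training data. A surname, for instance, is one coordinate of a bag-of-words model and may appear in hundreds of documents. Warnecke et al. [1] introduced certified unlearning for this situation. Suppose that a set $Z$ of the $n$ training points is changed, by magnitudes that sum to $M$ over the features. For constant smoothness parameters and regularization $\lambda=\Theta(n)$, their main theorem bounds the gradient residual by

$$O\big(n\,(M|Z|/n)\big)\qquad\text{and}\qquad O\big(n\,(M|Z|/n)^2\big)$$

for a first-order and a second-order update. The same rates are known for deleting whole data points [2, 3].

These rates overlook a property of features. In a regularized model, a feature with little presence in the data has a small weight. Its effect on the other parameters is the product of its weight and its presence, and is therefore of second order. Using this, we obtain for revoked features the rates

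$$O\big(n\,(M|Z|/n)^2\big)\qquad\text{and}\qquad O\big(n\,(M|Z|/n)^4\big).$$

**Contributions.** We prove three results.

1. *Residuals of twice the order.* We bound the residual of two closed-form updates through the change in the Gram matrix of the data. This gives the rates above (Theorem 1).
2. *Certificates without convexity.* The residual bounds yield certified unlearning for convex losses. For non-convex losses, we give learners for which deleting the weights of a feature is certified, with noise quadratic in $M|Z|$ (Theorem 2).
3. *Optimality.* For logistic regression with $d$ features, $\lambda=\Theta(n)$ and $S$ stored bits, where $d^k\ll S\ll d^{k+1}$, the optimal residual for small requests is $\widetilde\Theta(n\rho^kd/S)$. Here $\rho=(|Z|/n)^2$ for revocation, while $\rho=|Z|/n$ for labels and arbitrary replacements (Theorem 3).

**Roadmap.** Sections II and III cover earlier work and the setting. Sections IV and V develop the updates, Section VI gives their guarantees, and Section VII treats optimality. Limitations and conclusions follow in Sections VIII and IX. The theorems are proved in the appendix.

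## II. Related Work

**Certified unlearning.** Guo et al. [2] and Sekhari et al. [3] remove data points by a Newton step with quadratic error. Rubinstein and Hopkins [4] replace global assumptions on curvature by local ones, and Heinzler et al. [5] adapt the noise to the retained data. These refinements do not raise the order of the Newton step. More accurate methods make further passes over the data [6, 7] or use higher derivatives [8]. For non-convex losses, the methods of [9, 10] continue training on the retained data.

For features, the analysis of [1] has been carried over to vertical federated learning [11]. We know of no earlier residual bound of order two without a Hessian, or of order four with one.

**Pruning and kernel stability.** Deleting weights and compensating with the Hessian is the idea of Optimal Brain Surgeon [12]. Guyon et al. [13] rank features by holding the dual variables of a support vector machine fixed, and our first update does the same. The predictions of convex kernel methods are known to be stable under changes of the kernel [14, 15]. The first part of Theorem 1 is a counterpart of this fact for gradient residuals and non-convex models.

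**Memory.** Lower bounds on the information needed for deleting points appear in [16, 17]. Cheng et al. [18] show that the model and its Hessian can be insufficient for ReLU networks. On the algorithmic side, logistic regression has coresets of $O(\sqrt d/\alpha)$ points for additive error $\alpha$ in the average loss [19]. These works do not separate features from labels. Our upper bound in Theorem 3 combines Maurey's sampling argument [20] with greedy tensor decomposition [21].

## III. Problem Setting

**Learning models.** The dataset $D$ consists of $n$ points $z_i=(x_i,y_i)$ with $x_i\in\mathbb R^d$ and $\|x_i\|\le1$. Revocation is defined in [1] for models that read their input through a linear map, and we work with this class. Thus $\theta=(W,v)\in\mathbb R^p$, where $W$ is a matrix with columns $W_1,\dots,W_d$, and

$$\ell(z,\theta)=\varphi(Wx,v;y)\ge0,\qquad L(\theta;D)=\sum_{i=1}^n\ell(z_i,\theta)+\frac\lambda2\|\theta\|^2 .$$

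In a linear model $v$ is absent, and in a neural network it holds the remaining parameters. We write $\theta^*=(W^*,v^*)$ for a stationary point of $L(\cdot;D)$. Unmarked norms are Euclidean for vectors and parameters, and spectral for Hessians and linear maps.

**Unlearning requests.** A request replaces points $Z$ by points $\tilde Z$ and produces a dataset $D'$ with feature vectors $\tilde x_i$, again in the unit ball. We also use $Z$ for the set of affected indices. A *feature request* keeps all labels and changes only features $j\in F$, each by at most $m_j$. We put $M=\sum_{j\in F}m_j$. A *revocation* sets the features in $F$ to zero in all points. An update may use $\theta^*$, the request and stored statistics, but it cannot read the other points.

**Assumptions.** We adopt the hypotheses of [1, Theorem 1], for all points with $\|x\|\le1$.

- **(A1)** The gradient $\nabla\ell(z,\theta)$ is $\gamma$-Lipschitz in $\theta$, and at $\theta^*$ it is $\gamma_z$-Lipschitz in $z$.
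- **(A2)** The loss is convex in $\theta$, and $\nabla^2\ell(z,\theta)$ is $\gamma''$-Lipschitz in $\theta$.

Let $G=\gamma_zM|Z|$. That theorem bounds the *gradient residual* $\|\nabla L(\theta;D')\|$ by $(1+\tau\gamma n)G$ for a first-order update with rate $\tau$, and by $\gamma''nG^2/\lambda^2$ for a second-order update. Leaving the model unchanged gives residual at most $G$.

## IV. Unlearning with the Gram Matrix

Write $\varphi_i=\varphi(\cdot\,;y_i)$ and $A_x\theta=(Wx,v)$, so that $\|A_x\|\le1$. Let $a_i=A_{x_i}\theta^*$, and let $g_i$ be the gradient of $\varphi_i$ at $a_i$ with respect to its first argument. The first argument is denoted by $u$ below.

**Lemma 1.** *Under (A1), $\nabla\varphi_i$ is $\gamma$-Lipschitz and $\|g_i\|\le\gamma_z$. Under (A2), $\varphi_i$ is convex and $\nabla^2\varphi_i$ is $\gamma''$-Lipschitz.*

*Proof.* For a unit vector $x$ we have $A_xA_x^\top=I$. Hence $\varphi_i(a)=\ell((x,y_i),A_x^\top a)$ inherits convexity and both smoothness constants.

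For any $x$, the $W$-block of $\nabla\ell((x,y_i),\theta^*)$ is $\nabla_u\varphi_i(A_x\theta^*)\,x^\top$, which vanishes at $x=0$. Lipschitz continuity in $z$ gives $\|\nabla_u\varphi_i(A_x\theta^*)\|\le\gamma_z$ for $x\neq0$, and by continuity also for $x=0$. ∎

This is our only use of $\gamma_z$, so any bound on the norms $\|g_i\|$ can take its place. Stationarity now reads

$$W^*=-\frac1\lambda\sum_{i=1}^ng_ix_i^\top. \tag{1}$$

For fixed $g_i$, the values $W^*x_l$ depend on the features only through their inner products. We therefore measure a request by

$$\omega=\sum_{i,l=1}^n\big|\langle\tilde x_i,\tilde x_l\rangle-\langle x_i,x_l\rangle\big| .$$

Let $X_j,\tilde X_j\in\mathbb R^n$ list the values of feature $j$ before and after the request. Define

$$\mu=\max_{j\in F}\max\{\|X_j\|_1,\|\tilde X_j\|_1\},\qquad \nu=\max_{j\in F}\sum_{i\notin Z}x_i[j]^2,\qquad \bar\omega(F)=\sum_{j\in F}\|X_j\|_1^2 .$$

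**Lemma 2.** *Every feature request has $\omega\le2\mu M|Z|$. A revocation has $\nu=0$ and $\omega\le\bar\omega(F)\le M^2|Z|^2$. Moreover, $\bar\omega(\{1,\dots,d\})\le n^2$.*

*Proof.* The Gram matrix changes by $\sum_{j\in F}\big(\tilde X_j(\tilde X_j-X_j)^\top+(\tilde X_j-X_j)X_j^\top\big)$. Thus

$$\omega\le\sum_{j\in F}\|\tilde X_j-X_j\|_1\big(\|X_j\|_1+\|\tilde X_j\|_1\big).$$

The first two claims follow from $\|\tilde X_j-X_j\|_1\le m_j|Z|$ and, for a revocation, from $\tilde X_j=0$. The last follows from $\sum_j\|X_j\|_1^2\le n\sum_j\|X_j\|^2\le n^2$. ∎

## V. Update Steps for Unlearning

### A. First-Order Update

We insert the corrected features into (1) and keep the vectors $g_i$:

$$\theta^{(1)}=\big(W^{(1)},v^*\big),\qquad W^{(1)}=W^*-\frac1\lambda\sum_{i\in Z}g_i(\tilde x_i-x_i)^\top. \tag{2}$$

This takes one gradient per affected point and has no rate to calibrate. For a revocation, (1) shows that the update sets the columns $W_j$, $j\in F$, to zero and changes nothing else. We call this operation *pruning*. It needs no data.

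### B. Second-Order Update

Let $Q$ be the second-order Taylor polynomial at $\theta^*$ of $L(\cdot;D)-\sum_{z\in Z}\ell(z,\cdot)$. Its derivatives are determined by $\theta^*$, $Z$ and the stored Hessian $\nabla^2L(\theta^*;D)$. We put $\hat L=Q+\sum_{\tilde z\in\tilde Z}\ell(\tilde z,\cdot)$ and take one Newton step from $\theta^{(1)}$:

$$\theta^{(2)}=\theta^{(1)}-\nabla^2\hat L(\theta^{(1)})^{-1}\,\nabla\hat L(\theta^{(1)}). \tag{3}$$

As in [1], this uses one stored Hessian, derivatives on the affected points, and one linear solve.

## VI. Certified Unlearning

We use the definition of [1], which adapts that of [2].

**Definition 1.** Two random variables are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. An unlearning method is *$(\epsilon,\delta)$-certified* for a learner $\mathcal A$ and a class of requests if, for every $D$ and every request in the class, its output on $\mathcal A(D)$ is $(\epsilon,\delta)$-close to $\mathcal A(D')$.

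### A. Bounds on the Gradient Residual

**Theorem 1.** *For every feature request, the following bounds hold.*

1. *Under (A1),*
$$\big\|\nabla L(\theta^{(1)};D')\big\|\le\frac{\gamma\gamma_z\,\omega}{\lambda}.$$
2. *Under (A1) and (A2),*
$$\big\|\nabla L(\theta^{(2)};D')\big\|\le\frac{\gamma''\gamma_z^2}{2\lambda^2}\Big(\frac{\sqrt n\,\gamma\,\omega}{\lambda}+\sqrt\nu\,M|Z|\Big)^2 .$$

*In particular, for a revocation the two residuals are at most*

$$\frac{\gamma\gamma_z}{\lambda}\,(M|Z|)^2\qquad\text{and}\qquad\frac{\gamma''\gamma^2\gamma_z^2\,n}{2\lambda^4}\,(M|Z|)^4 .$$

The table compares these bounds with the earlier ones.

| | First order, in units of $G$ | Second order, in units of $\gamma''nG^2/\lambda^2$ |
|---|---|---|
| Warnecke et al. [1] | $1+\tau\gamma n$ | $1$ |
| Theorem 1, replacement | $2\gamma\mu/\lambda$ | $\frac12\big(2\gamma\mu/\lambda+\sqrt{\nu/n}\big)^2$ |
| Theorem 1, revocation | $\gamma M\lvert Z\rvert/\lambda$ | $\frac12\big(\gamma M\lvert Z\rvert/\lambda\big)^2$ |

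For revocation, both bounds improve whenever $\gamma M|Z|<\lambda$. If $\lambda\le n\gamma''\gamma_z/\gamma$, this range contains every request on which the second-order bound of [1] is below $G$. For such $\lambda$, pruning alone already meets that second-order bound.

For replacement, we have $\mu,\nu\le s$ if each changed feature occurs in at most $s$ points before and after the request. Both factors are then small when $s\ll\min\{n,\lambda/\gamma\}$.

The theorem is also informative when all points are affected. By Lemma 2, revoking a single feature has $\omega\le n^2/d$ on average over the features.

### B. Certificates

We fix $\epsilon,\delta\in(0,1)$ and put $c_\delta=\sqrt{2\ln(1.5/\delta)}$. For convex losses we add noise to the output, as in [3], whereas [1] perturbs the objective. In both cases the noise is proportional to the residual bound.

Without convexity, a small residual does not place the model near the retrained one. We instead keep the weights of rare features small throughout training, by confining the learner to

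$$\mathcal C_D=\big\{(W,v):\ \|W_j\|\le\gamma_z\|X_j\|_1/\lambda\ \text{ for all } j\big\}.$$

If $\varphi$ is $\gamma_z$-Lipschitz in $u$ everywhere, (1) shows that this convex set contains every stationary point. We write $\Pi_D$ for the projection onto it.

**Theorem 2.** *The following guarantees hold.*

1. *Assume (A1) and (A2). Let $\mathcal A(D)=\theta^*+\mathcal N(0,\sigma^2I)$ with $\sigma=c_\delta\epsilon'/(\lambda\epsilon)$. Adding $\theta^{(1)}-\theta^*$ or $\theta^{(2)}-\theta^*$ is $(\epsilon,\delta)$-certified for all requests whose corresponding bound in Theorem 1 is at most $\epsilon'$.*

2. *Let $\varphi$ be $\gamma_z$-Lipschitz in $u$ and have a $\gamma$-Lipschitz gradient. It need not be convex. Let $\theta_0$ be the projection onto $\mathcal C_D$ of a data-independent point, and let $\mathcal A$ run $T$ steps of*
$$\theta_{t+1}=\Pi_D\big(\theta_t-\tau(\nabla L(\theta_t;D)+b_t)\big),\qquad\tau=\frac1{\gamma n+\lambda},$$
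*with independent $b_t\sim\mathcal N(0,\sigma^2I)$ and $\sigma=c_\delta\sqrt T\,\gamma\gamma_z\omega_0/(\lambda\epsilon)$. Then pruning is $(\epsilon,\delta)$-certified for all revocations with $\bar\omega(F)\le\omega_0$, jointly for all iterates. Moreover,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(\theta_t;D)\|^2\le\frac{2\,\mathbb E L(\theta_0;D)}{\tau T}+p\sigma^2,$$
*and each pruned iterate has residual at most $\|\nabla L(\theta_t;D)\|+\gamma\gamma_z\omega_0/\lambda$.*

3. *Let $\varphi$ be continuous and $\gamma_z$-Lipschitz in $u$, with no smoothness or convexity. Let $\mathcal A$ sample from $\mathcal C_D$ with density proportional to $\exp\big(-\epsilon\lambda L(\theta;D)/(2\gamma_z^2\omega_0)\big)$. Then pruning is $(\epsilon,0)$-certified for all revocations with $\bar\omega(F)\le\omega_0$.*

The convergence bound in the second part is the usual one for unconstrained noisy gradient descent. The usual privacy analysis would calibrate $\sigma$ to the gradient sensitivity $G$, whereas here $(\gamma M|Z|/\lambda)\,G$ suffices. The third part is an exponential mechanism [22] and covers the hinge loss. In both parts, successive prunings equal one pruning of the union, so the budget $\omega_0$ can be spent over many requests.

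## VII. Optimality Analysis

We now ask whether another method could reach higher exponents with the same memory. We consider logistic regression, where $\ell(z,\theta)=\psi(y\langle x,\theta\rangle)$ with $\psi(u)=\ln(1+e^{-u})$ and $y=\pm1$.

An *$S$-bit scheme* maps $D$ to a summary of $S$ bits, and later maps the summary and a request to a model. Both maps are arbitrary and may share randomness free of charge. Fix one of three tasks: replacing labels, replacing features, or revoking features. Let $R(S)$ be the infimum of the residuals that an $S$-bit scheme can guarantee with probability $2/3$, for each dataset and each request of that task with $|Z|\le m$. Put

$$\rho=\begin{cases}m/\lambda&\text{for replacing labels or features,}\\ (m/\lambda)^2&\text{for revoking features.}\end{cases}$$

**Theorem 3.** *For every integer $k\ge1$ there are constants $c,C>0$ such that the following holds for all three tasks whenever $m\ge k$ and $3m\le\lambda\le n$.*

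1. *If $Cd^k\log(nd)\le S\le d^{k+1}$, then a deterministic scheme shows that*
$$R(S)\le C\,n\rho^k\,\frac{d\log(nd)}S .$$
2. *If $d\le S\le c\,d\min\{d^k,(\lambda/m)^k,\lambda\}$, then*
$$R(S)\ge c\,\lambda\rho^k\,\frac dS .$$

For $\lambda=\Theta(n)$, the bounds agree up to the logarithm on their common range. If $m\le\lambda/d$ and $\lambda\ge d^k$, that range is $Cd^k\log(nd)\le S\le cd^{k+1}$.

Two cases within the range of the lower bound relate to Theorem 1. With $k=1$ and $S=\Theta(d\log nd)$, the size of the model, revocation has residual $\Omega\big(m^2/(\lambda\log nd)\big)$. Pruning attains $m^2/(4\lambda)$. With $k=2$ and $S=\Theta(d^2\log nd)$, the size of the Hessian, the optimal exponent of $m/\lambda$ is four for revocation and two for the other tasks.

> *Takeaway message.* With the same memory, the optimal order for revoking features is exactly twice the optimal order for correcting labels.

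## VIII. Limitations

**Scope.** The doubling requires a linear first layer and weight decay. When a factor in the table exceeds one, the update of [1] has the better bound. Parts 2 and 3 of Theorem 2 need global Lipschitz constants, which unconstrained deep networks generally lack. We report no experiments.

**Optimal summaries.** Theorem 3 concerns memory only, and we do not claim that its scheme runs in polynomial time. For $\lambda\ll n$, its bounds differ by a further factor $n/\lambda$.

**Released models.** The certificates concern the unlearned model and requests chosen independently of the noise. They do not cover a stored Hessian or summary.

## IX. Conclusion

A revoked feature acts on the remaining parameters through its contribution to the Gram matrix, which is quadratic in its values. This raises the orders of closed-form unlearning from one and two to two and four, and it yields certificates for non-convex models. Both orders are optimal for the memory that the updates use.

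## Appendix

### A. Proof of Theorem 1

Let $A_i=A_{\tilde x_i}$ and $o_i=A_i\theta^{(1)}-a_i$. By (1) and (2), $\lambda W^{(1)}=-\sum_ig_i\tilde x_i^\top$. Together with the stationarity of $\theta^*$ in $v$, this gives

$$\lambda\theta^{(1)}+\sum_iA_i^\top\nabla\varphi_i(a_i)=0. \tag{4}$$

The $v$-block of $o_i$ is zero, and its first block is

$$W^{(1)}\tilde x_i-W^*x_i=-\frac1\lambda\sum_lg_l\big(\langle\tilde x_l,\tilde x_i\rangle-\langle x_l,x_i\rangle\big).$$

By Lemma 1,

$$\sum_i\|o_i\|\le\gamma_z\omega/\lambda. \tag{5}$$

*Case 1.* Subtracting (4) from the gradient on $D'$ gives

$$\nabla L(\theta^{(1)};D')=\sum_iA_i^\top\big[\nabla\varphi_i(a_i+o_i)-\nabla\varphi_i(a_i)\big].$$

Its norm is at most $\gamma\sum_i\|o_i\|$, and (5) proves the claim.

*Case 2.* For $i\notin Z$ we have $A_i\theta^*=a_i$. Subtracting (4) from $\nabla\hat L(\theta^{(1)})$ therefore gives

$$\nabla\hat L(\theta^{(1)})=\sum_{i\in Z}A_i^\top\big[\nabla\varphi_i(a_i+o_i)-\nabla\varphi_i(a_i)\big]+\sum_{i\notin Z}A_i^\top\nabla^2\varphi_i(a_i)\,o_i .$$

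This vector also has norm at most $\gamma\gamma_z\omega/\lambda$. Convexity gives $\nabla^2\hat L\succeq\lambda I$, so $\Delta=\theta^{(2)}-\theta^{(1)}$ satisfies $\|\Delta\|\le\gamma\gamma_z\omega/\lambda^2$.

Written out, equation (3) states that

$$\begin{aligned}0=\lambda\theta^{(2)}&+\sum_{i\in Z}A_i^\top\big[\nabla\varphi_i(a_i+o_i)+\nabla^2\varphi_i(a_i+o_i)A_i\Delta\big]\\&+\sum_{i\notin Z}A_i^\top\big[\nabla\varphi_i(a_i)+\nabla^2\varphi_i(a_i)(o_i+A_i\Delta)\big].\end{aligned}$$

We obtain $\nabla L(\theta^{(2)};D')$ by replacing each bracket with $\nabla\varphi_i(a_i+o_i+A_i\Delta)$. Each bracket is a first-order Taylor expansion of that vector. Bounding the remainders and using Minkowski's inequality,

$$\begin{aligned}\|\nabla L(\theta^{(2)};D')\|&\le\frac{\gamma''}2\Big(\sum_{i\in Z}\|\Delta\|^2+\sum_{i\notin Z}(\|\Delta\|+\|o_i\|)^2\Big)\\&\le\frac{\gamma''}2\Big(\sqrt n\,\|\Delta\|+\Big(\sum_{i\notin Z}\|o_i\|^2\Big)^{1/2}\Big)^2 .\end{aligned}$$

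For $i\notin Z$, the first block of $o_i$ is $\sum_{j\in F}x_i[j]\,(W_j^{(1)}-W_j^*)$. By (2), $\|W_j^{(1)}-W_j^*\|\le\gamma_zm_j|Z|/\lambda$. Minkowski's inequality gives $(\sum_{i\notin Z}\|o_i\|^2)^{1/2}\le\sqrt\nu\,\gamma_zM|Z|/\lambda$, which proves the claim.

The bounds for revocation follow from Lemma 2. ∎

### B. Proof of Theorem 2

We use two published facts.

- Two Gaussians with covariance $\sigma^2I$ and means at distance at most $B$ are $(\epsilon,\delta)$-close if $\sigma\ge c_\delta B/\epsilon$ [23, Theorem 3.22].
- Suppose that two processes each emit $T$ vectors which, given any common history, are Gaussian with covariance $\sigma^2I$ and means at distance at most $B$. Then they are $(\epsilon,\delta)$-close whenever $\mathcal N(0,\sigma^2)$ and $\mathcal N(\sqrt TB,\sigma^2)$ are. This is the composition theorem of Gaussian differential privacy [24].

*Case 1.* By strong convexity, a model with residual at most $\epsilon'$ lies within $\epsilon'/\lambda$ of the minimizer on $D'$. The first fact applies.

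*Case 2.* Write $\theta=(W_F,\theta_R)$, where $W_F$ holds the revoked columns, and let $\theta^\circ=(0,\theta_R)$. For $\theta\in\mathcal C_D$,

$$\sum_i\|Wx_i-W\tilde x_i\|\le\sum_{j\in F}\|W_j\|\,\|X_j\|_1\le\gamma_z\omega_0/\lambda. \tag{6}$$

The maps $A_{x_i}^\top$ and $A_{\tilde x_i}^\top$ have the same $R$-block, and $A_{\tilde x_i}\theta^\circ=(W\tilde x_i,v)$. Hence

$$\|\nabla_RL(\theta;D)-\nabla_RL(\theta^\circ;D')\|\le B:=\gamma\gamma_z\omega_0/\lambda. \tag{7}$$

Condition on the initial point and on the $F$-blocks of all noise vectors. Regard each of the runs on $D$ and $D'$ as emitting the $R$-block of its noisy gradient at every step. A history of emitted vectors determines the current iterate of both runs.

The projections act column by column, and the retained columns have the same radii under $D$ and $D'$. Under $D'$ the revoked columns have radius zero. So if a history gives the iterate $\theta$ under $D$, it gives $\theta^\circ$ under $D'$. By (7) and the two facts, the emitted sequences are $(\epsilon,\delta)$-close. The pruned trajectory under $D$ and the trajectory under $D'$ are the same function of these sequences. Averaging over the conditioned variables proves the certificate.

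For convergence, note that a noiseless step maps $\mathcal C_D$ into itself. Indeed, column $j$ of the result has norm at most

$$(1-\tau\lambda)\gamma_z\|X_j\|_1/\lambda+\tau\gamma_z\|X_j\|_1=\gamma_z\|X_j\|_1/\lambda .$$

Projections are non-expansive, so $\theta_{t+1}=\theta_t-\tau(\nabla L(\theta_t;D)+e_t)$ with $\|e_t\|\le\|b_t\|$. Since $\nabla L$ is $(1/\tau)$-Lipschitz,

$$L(\theta_{t+1};D)\le L(\theta_t;D)-\frac\tau2\|\nabla L(\theta_t;D)\|^2+\frac\tau2\|e_t\|^2 .$$

Summing, taking expectations and using $L\ge0$ gives the stated bound. The claim on pruned iterates follows from (7), because the $F$-block of $\nabla L(\theta^\circ;D')$ is zero.

*Case 3.* The density is taken with respect to Lebesgue measure for $v$ and the uniform distribution on the ball of each column, which is a point mass for radius zero. By (6),

$$\Big|L(\theta;D)-L(\theta^\circ;D')-\frac\lambda2\|W_F\|^2\Big|\le\gamma_z^2\omega_0/\lambda\qquad\text{on }\mathcal C_D .$$

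Integrate out $W_F$. Up to a constant multiple, the unnormalized densities of $\theta_R$ under $D$ and $D'$ then agree within a factor $e^{\pm\epsilon/2}$. After normalization they agree within $e^{\pm\epsilon}$. ∎

### C. Proof of the Upper Bound in Theorem 3

For a tensor $P$ of order $s$, let $\|P\|_{\rm op}$ be the maximum of $|\langle P,u_1\otimes\dots\otimes u_s\rangle|$ over unit vectors. Banach's theorem states that for symmetric $P$ the maximum is attained with $u_1=\dots=u_s$ (see [25]).

**Lemma 3.** *Let $P=\sum_i\alpha_iu_i^{\otimes s}$ with $\|u_i\|\le1$ and $\sum_i|\alpha_i|\le B$. For every integer $r\ge1$ there is a sum $\hat P$ of at most $2r$ terms $\alpha u^{\otimes s}$, each with $|\alpha|\le B$ and $\|u\|\le1$, such that $\|P-\hat P\|_{\rm op}\le B/r$.*

*Proof.* Draw $B\operatorname{sign}(\alpha_i)u_i^{\otimes s}$ with probability $|\alpha_i|/B$, and zero with the remaining probability. The average of $r$ independent draws has mean $P$ and mean squared Frobenius error at most $B^2/r$. Fix an outcome whose remainder $E$ satisfies $\|E\|_{\rm F}^2\le B^2/r$.

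While $\|E\|_{\rm op}>B/r$, choose a unit vector $u$ with $|\langle E,u^{\otimes s}\rangle|>B/r$, and move the term $\langle E,u^{\otimes s}\rangle u^{\otimes s}$ from $E$ to the approximation. Each step keeps $E$ symmetric and lowers $\|E\|_{\rm F}^2$ by more than $B^2/r^2$. There are thus fewer than $r$ steps. ∎

**The summary.** We store a rounded model $\theta^\sharp$ with $\|\theta^\sharp-\theta^*\|\le\rho$. This takes $O(d\log nd)$ bits, since $\|\theta^*\|\le n$ and $\rho\ge n^{-2}$.

On the strip $|\operatorname{Im}\zeta|\le\pi/2$ we have $\operatorname{Re}e^\zeta\ge0$, so $|\psi'(\zeta)|=1/|1+e^\zeta|\le1$. By Cauchy's estimate, the Taylor coefficients $\alpha_{ij}$ of $\psi'$ at $y_i\langle x_i,\theta^\sharp\rangle$ satisfy $|\alpha_{ij}|\le(2/\pi)^j\le(2/3)^j$. For $\|\Delta\|\le1$,

$$\Phi(\Delta):=\sum_{i=1}^n\nabla\ell(z_i,\theta^\sharp+\Delta)=\sum_{j\ge0}P_j[\Delta^{\otimes j}],\qquad P_j=\sum_{i=1}^n\alpha_{ij}(y_ix_i)^{\otimes(j+1)} .$$

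Fix an integer $1\le r\le d^k$. We store $P_0,\dots,P_{k-1}$ entrywise. For $j\ge k$ with $r(3/4)^j\ge1$, we store the approximation of Lemma 3 with parameter $\lceil r(3/4)^j\rceil$. All later tensors are replaced by zero.

In both cases $P_j$ incurs an error of at most $n(8/9)^j/r$ in operator norm. On the ball $\|\Delta\|\le3\rho\le1$, the resulting polynomial $\hat\Phi$ is therefore within $9n(3\rho)^k/r$ of $\Phi$.

There are at most $\sum_j4r(3/4)^j\le16r$ rank-one terms, each of order $O(1+\log r)$. So $\hat\Phi$ is described by at most $kd^k+16r(d+1)$ numbers of modulus at most $n$. For fixed $k$, its values are Lipschitz in these numbers with a constant polynomial in $nd$, and $n(3\rho)^k/r\ge n^{-2k}d^{-k}$. Rounding each number to $O_k(\log nd)$ bits keeps the error below

$$e=10\,n(3\rho)^k/r .$$

For sufficiently large $C$, the summary fits into $S$ bits with $r=\Theta_k\big(S/(d\log nd)\big)$.

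**The update.** Let $\theta^\flat$ be the pruned version of $\theta^\sharp$ for a revocation, and let $\theta^\flat=\theta^\sharp$ otherwise.

The minimizer on $D'$ lies within $3\rho$ of $\theta^\flat$. For replacements, this follows from strong convexity and $\|\nabla L(\theta^*;D')\|\le2m$. For a revocation, only the Gram entries in $Z\times Z$ change, each by at most one, so $\omega\le m^2$. Theorem 1 with $\gamma=1/4$ and $|g_i|\le1$ then places the minimizer within $\rho/4$ of the pruned $\theta^*$.

Every point outside $Z$ has $\langle x_i,\theta^\flat\rangle=\langle x_i,\theta^\sharp\rangle$. Hence

$$\nabla L(\theta^\flat+\Delta;D')=\Phi(\Delta)-\sum_{z\in Z}\nabla\ell(z,\theta^\sharp+\Delta)+\sum_{\tilde z\in\tilde Z}\nabla\ell(\tilde z,\theta^\flat+\Delta)+\lambda(\theta^\flat+\Delta).$$

The scheme replaces $\Phi$ by $\hat\Phi$, minimizes the norm of the right side over $\|\Delta\|\le3\rho$, and returns $\theta^\flat+\Delta$. The minimum is at most $e$, since the true minimizer is a candidate. The true residual of the output is thus at most $2e$. ∎

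### D. Proof of the Lower Bound in Theorem 3

We hide $r$ vectors in a dataset so that each can be recovered from an accurate answer to one request. All unnamed constants depend only on $k$.

**Parameters.** Let $\beta=(k+2)^{-1/2}$. The function $\psi^{(k+1)}$ is analytic and not identically zero, so we can fix $\eta\in(0,1/10]$ such that it has no zero in $(0,2\eta]$. Put

$$q=\Big\lfloor\frac{d-1}{3k+1}\Big\rfloor,\quad r=\Big\lfloor\frac{3S}q\Big\rfloor+1,\quad q_0=\lceil r^{1/k}\rceil,\quad m_0=\Big\lfloor\frac mk\Big\rfloor,\quad N=\Big\lfloor\frac{\eta\lambda}{2^kr}\Big\rfloor .$$

For small enough $c$, the hypothesis on $S$ implies that $r=O(S/d)$ and

$$q\ge3,\qquad q_0\le q,\qquad N\ge1,\qquad 2q_0m\le\eta\lambda,\qquad 2m/\lambda\le\beta^2\eta/16 .$$

In particular, $2^krN\in[\eta\lambda/2,\eta\lambda]$.

A maximal $\frac12$-separated subset of the unit ball in $\mathbb R^q$ has at least $2^q$ elements, by comparison of volumes. Let $V$ consist of $2^q$ of them. Fix a set $\mathcal I\subseteq[q_0]^k$ of $r$ tuples, and draw independent uniform *secrets* $v_I\in V$ for $I\in\mathcal I$.

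**The dataset.** We use distinct coordinate vectors $e_0$ and $e_{ab},f_{ab}^+,f_{ab}^-$ for $a\in[k]$, $b\in[q_0]$. A further block of $q$ coordinates holds the secrets. This takes at most $1+(3k+1)q\le d$ coordinates. All labels are $+1$, and the dataset contains the following points.

- For each $I\in\mathcal I$ and $s\in\{\pm1\}^k$, there are $N$ copies of the *hidden point*
$$\beta\Big(e_0+\sum_as_ae_{aI_a}+\chi(s)\,v_I\Big),\qquad\chi(s)=\prod_as_a .$$
- For each $(a,b)$, there are $m_0$ copies of each of the *switch points* $\beta(e_{ab}+f_{ab}^+)$ and $\beta(-e_{ab}+f_{ab}^-)$.
- The remaining points are zero.

All points lie in the unit ball, and at most $2\eta\lambda\le n$ of them are non-zero.

**The requests.** The request for $I$ affects the $km_0\le m$ points $\beta(-e_{aI_a}+f^-_{aI_a})$, $a\in[k]$. Depending on the task, it flips their labels, negates their features, or revokes the features $f^-_{aI_a}$. The first two options give the same objective. No request depends on the secrets. Since $\psi''\le1/4$,

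$$\lambda\,\mathrm{Id}\preceq\nabla^2L(\cdot;D')\preceq(1+\eta)\lambda\,\mathrm{Id}. \tag{8}$$

**A reference model.** Fix $I$. Let $\bar\theta$ minimize $L(\cdot;D')$ on the subspace where the secret block is zero. It does not depend on the secrets. Stationarity gives $\|\bar\theta\|\le2\eta$, so all arguments of $\psi$ lie in $[-1,1]$. On this interval, $-\psi'\in[\frac14,1]$ and $\psi''\in[\frac16,\frac14]$.

Stationarity in the direction $e_0$ shows that $u_0=\beta\langle\bar\theta,e_0\rangle$ lies in $[\beta^2\eta/8,\eta]$.

Write $\theta_{ab}=\langle\theta,e_{ab}\rangle$. On the subspace, the total loss of the hidden points is even in each $\theta_{ab}$. If $b\ne I_a$, the objective is invariant under negating $\theta_{ab}$ and exchanging the weights of $f_{ab}^+$ and $f_{ab}^-$. The minimizer is unique, so

$$\bar\theta_{ab}=0\qquad\text{for }b\ne I_a. \tag{9}$$

Now let $\vartheta=\bar\theta_{aI_a}$. As a function of this coordinate, the hidden loss is even and convex with second derivative at most $\lambda$. Together with the regularizer, it contributes $\Lambda\vartheta$ to the derivative, for some $\Lambda\in[\lambda,2\lambda]$.

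*Flipped labels or negated features.* Both groups of switch points now contribute a derivative in $[-\beta m_0,-\beta m_0/4]$. Thus $\beta m_0/(4\lambda)\le\vartheta\le2m_0/\lambda$.

*Revoked features.* Let $f=\langle\bar\theta,f^+_{aI_a}\rangle$. Stationarity in this coordinate gives $\beta m_0/(4\lambda)\le f\le m_0/\lambda$. Stationarity in $\vartheta$ reads

$$\Lambda\vartheta+\beta m_0\big[\psi'(\beta(\vartheta+f))-\psi'(-\beta\vartheta)\big]=0 .$$

By the mean value theorem, the bracket equals $\beta\xi(2\vartheta+f)$ for some $\xi\in[\frac16,\frac14]$. Therefore

$$|\vartheta|=\frac{\beta^2m_0\xi f}{\Lambda+2\beta^2m_0\xi}\in\Big[\frac{\beta^3m_0^2}{72\lambda^2},\ \frac{2m_0}\lambda\Big].$$

Recall that $m_0\ge m/(2k)$. In all three tasks, the numbers $h_a=\beta\bar\theta_{aI_a}$ thus satisfy

$$|h_a|=\Omega(\rho),\qquad\sum_a|h_a|\le2m/\lambda\le\beta^2\eta/16. \tag{10}$$

**The gradient at the reference model.** The vector $\nabla L(\bar\theta;D')$ vanishes outside the secret block. Within that block it equals

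$$\beta N\sum_{J\in\mathcal I}v_J\sum_s\chi(s)\,\psi'\Big(u_0+\beta\sum_as_a\bar\theta_{aJ_a}\Big).$$

If $J\ne I$, some $\bar\theta_{aJ_a}$ is zero by (9), and the sum over $s_a$ cancels. Hence $\nabla L(\bar\theta;D')=\kappa v_I$, where

$$\kappa=\beta N\int_{-h_1}^{h_1}\!\!\cdots\int_{-h_k}^{h_k}\psi^{(k+1)}(u_0+t_1+\dots+t_k)\,dt_k\cdots dt_1$$

does not depend on the secrets. By (10), the argument of $\psi^{(k+1)}$ stays in $[\beta^2\eta/16,2\eta]$. There the function has constant sign and is bounded away from zero. It follows that

$$|\kappa|=\Omega(N\rho^k)=\Omega(\lambda\rho^kd/S), \tag{11}$$

uniformly in $I$.

**Decoding.** Suppose a scheme returns $\hat\theta$ with residual at most $|\kappa|/10$. Let $\bar H$ be the average Hessian on the segment from $\bar\theta$ to $\hat\theta$. Then $\nabla L(\hat\theta;D')-\kappa v_I=\bar H(\hat\theta-\bar\theta)$, and so

$$\frac\lambda\kappa(\bar\theta-\hat\theta)=\lambda\bar H^{-1}\Big(v_I-\frac{\nabla L(\hat\theta;D')}\kappa\Big).$$

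By (8), this vector is within $\eta+1/10<1/4$ of $v_I$. Since $V$ is $\frac12$-separated, it determines $v_I$.

Assume that this accuracy is reached with probability $2/3$ on each of the $r$ requests. By Fano's inequality, each secret then has entropy at most $1+q/3\le2q/3$ bits given the summary and the shared randomness. The secrets have total entropy $rq$ and are independent of that randomness. Hence $S\ge rq-2rq/3=rq/3$, which contradicts the choice of $r$. Thus $R(S)\ge\min_I|\kappa|/10$, and (11) completes the proof. ∎
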